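# Energy Minimization via Pointwise Competitive Speed Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

When every job has a window of the same length $D$, the Average Rate heuristic never runs more than twice as fast as the optimal offline schedule does at the same moment. This observation of Bamas, Maggiori, Rohwedder and Svensson is what makes their learning augmented algorithm robust. We ask for the smallest factor that can replace 2, and determine it exactly for every $D$. It is an explicit rational number $\rho_D$, with $\rho_2=7/5$ and $\rho_D\to1+1/\sqrt2$. We then show that the optimal competitive ratio for energy is $\Theta(\rho_D^\alpha/\sqrt{\min\{\alpha,D\}})$, where the previous bounds were $\Omega((6/5)^\alpha)$ and $2^\alpha$. With a prediction, one can stay within a factor $c$ of the optimal speed when the prediction is correct, and within $r\ge c$ always, for every $D$, if and only if $(c-1)(r-1)\ge1/2$.

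## 1 Introduction

A competitive ratio usually compares two totals. It therefore allows an algorithm to behave badly during one period, provided the optimum pays enough during another. In speed scaling one may ask for more, namely that the online speed be within a constant factor of the optimal speed *at every moment*. Such a guarantee bounds the peak speed, and also the energy used in every time interval, for all power exponents at once.

**Problem.** A processor receives work online and must finish each job within $D$ time units of its arrival. Running at speed $s$ costs power $s^\alpha$. Bamas et al. [1] introduced this uniform version of the problem of Yao, Demers and Shenker [2] in order to study predictions. Their proof that Average Rate (AVR) is $2^\alpha$-competitive actually shows that $s_{\mathrm{AVR}}(t)\le2s_{\mathrm{OPT}}(t)$ for all $t$, and their robustification inherits a bound of this form. We ask how small the factor can be, with and without a prediction, and whether it also governs the energy.

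**Contributions.** We show that the best factor is

$$\rho_D=1+\max_{n\in\mathbb Z_{\ge1}}\frac{2n(D-1)}{n(n+1)+2D(D-1)} .$$

| $D$ | 2 | 3 | 4 | 5 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho_D$ | $7/5$ | $3/2$ | $14/9$ | $65/41$ | $659/393$ | $1+1/\sqrt2$ |

A simple deterministic algorithm attains it. No randomized algorithm does better, even if only peak speeds are compared.

The resulting energy ratio $\rho_D^\alpha$ is not quite optimal. A second algorithm saves a factor of order $\sqrt{\min\{\alpha,D\}}$, and we prove a matching lower bound. This determines the competitive ratio of uniform speed scaling up to an absolute constant, simultaneously for all $\alpha$ and $D$.

With predictions, the exact trade-off that holds for all $D$ is the hyperbola $(c-1)(r-1)=1/2$. The constant $1+1/\sqrt2$ is its point on the diagonal. All three algorithms are analyzed with one lemma, which cuts the input at random places.

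**Related work.** For uniform deadlines, the best bounds we know as $\alpha$ grows are $\Omega((6/5)^\alpha)$ and $2^\alpha$, both from [1]. For general deadlines, the optimal ratio for peak speed is $e$ [3, 5], and the ratio for energy is at least $e^{\alpha-1}/\alpha$ [4]. The lower bounds in [4, 5] use a common deadline and thus windows of very different lengths, so they do not apply here. The uniform problem also appears as smoothing of live video [8]. We are not aware of an earlier determination of its competitive ratio.

The algorithm LAS of [1] has energy consistency $c^\alpha$ and robustness $(2(c+1)/(c-1))^\alpha$. Our base $r=1+1/(2(c-1))$ is smaller by a factor that tends to 8 as $c\to1$. Antoniadis et al. [6] and Balkanski et al. [7] give trade-offs for general deadlines. For fixed $\alpha$ and consistency $1+\varepsilon$ with $\varepsilon\to0$, the energy robustness $O_\alpha(\varepsilon^{1-\alpha})$ of [6] is better than the one that follows from our pointwise bound.

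Several ingredients are borrowed. Running at a multiple of the optimum of the input seen so far, and lower bounds that stop a growing input early, appear in [3, 5]. Cutting at a random offset is the shifting technique of Hochbaum and Maass [9]. It is also used in [1] for evolving predictors.

## 2 Model and Preliminaries

**Problem definition.** Fix $\alpha>1$ and an integer $D\ge2$, and put

$$K=D-1,\qquad M=\min\{\alpha,D\}.$$

Slot $t$ is the time interval $[t,t+1)$. Intervals of slots or jobs are sets of integers. Job $i\ge0$ has workload $w_i\ge0$, is revealed at time $i$, and must be processed in its *window* of slots $[i,i+K]$. There are finitely many jobs. The energy of a schedule is $\int s(t)^\alpha dt$, and $\mathrm{OPT}$ is its minimum.

We write $s^w$ for the optimal speed profile of $w$, and $s^*$ for that of the real instance. The instance consisting of the jobs up to $t$ is $w^{\le t}$. An algorithm is *pointwise $r$-competitive* if its speed in every slot $t$ is at most $rs^*_t$. It is then $r$-competitive for peak speed and $r^\alpha$-competitive for energy. For randomized algorithms we take expectations.

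Our algorithms choose a speed $s_t$ for each slot, process jobs in order of arrival, and idle when no work is pending. All deadlines are met if

$$W[a,b]:=\sum_{i=a}^b w_i\ \le\ \sum_{t=a}^{b+K}s_t\qquad\text{for all }a\le b. \tag{1}$$

Indeed, suppose job $b$ is late, and let $a\le b$ be the last time at which no earlier job is pending. The processor then works on the jobs $[a,b]$ throughout the slots $[a,b+K]$ without finishing them, which contradicts (1).

**Prediction model.** As in [1], a prediction is an instance $w^{\mathrm{pred}}$ given in advance. We denote its optimal profile by $s^{\mathrm{pred}}$. For each of the three objectives, *consistency* is the ratio when $w=w^{\mathrm{pred}}$, and *robustness* is the ratio for arbitrary $w$.

**Optimal schedules.** The following facts are standard. Appendix A contains their proofs.

**Lemma 1.**

(a) *The profile $s^w$ is unique, is constant on slots, and minimizes the peak speed. An optimal schedule runs a job only in slots where $s^w$ is minimal over the job's window.*

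(b) *If $w\le w'$ coordinatewise, then $s^w\le s^{w'}$ in every slot.*

Define

$$f_z=\min_{z\le t\le z+K}s^{w^{\le z}}_t,\qquad g_t=\max_{t-K\le z\le t}f_z ,$$

with $f_z=0$ for $z<0$. Thus $f_z$ is the speed at which job $z$ would optimally be run if nothing arrived after it. Both quantities can be computed online with the offline algorithm of [2]. By Lemma 1(b),

$$g_t\le s^{w^{\le t}}_t\le s^*_t. \tag{2}$$

For a set $X$ of jobs, let $s^X$ be the optimal profile of $w$ restricted to $X$.

**Lemma 2.** *If $s^X_t>p\ge0$, there is a job $z\in X$ with $z\ge t-K$, $f_z>p$ and $s^{w^{\le z}}_t>p$.*

*Proof.* Let $I$ be the maximal interval of slots that contains $t$ and on which $s^X>p$. Let $Y$ be the set of jobs run in $I$. By Lemma 1(a), their windows lie in $I$. As no other job is run in $I$, optimality gives $s^Y=s^X$ on $I$.

Let $z$ be a job run in the last slot of $I$. Its window ends in that slot, so $z\ge t-K$ and $z=\max Y$. By Lemma 1(b), $s^{w^{\le z}}\ge s^Y>p$ on $I$. Finally, $I$ contains both $t$ and the window of $z$. ∎

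## 3 Algorithm

We first give an algorithm without predictions, together with the tool used to prove its feasibility. We then apply the tool twice more, to incorporate a prediction and to save energy.

### 3.1 A Pointwise Competitive Algorithm

**Preparation.** For real $\nu\ge1$, let $n_\nu$ be the random variable on $\{\lfloor\nu\rfloor,\lfloor\nu\rfloor+1\}$ with mean $\nu$. Put

$$u(\nu)=1+K\,\mathbb E[1/n_\nu],\qquad v(\nu)=1+\frac{\nu-1}{2D}.$$

Both functions are continuous. The first decreases from $D$ and the second increases from 1, so they meet at a unique point $\nu^*$. Let $n^*=\lfloor\nu^*\rfloor$.

For positive integers $n,j$ we have $n(n+1)/j+j-1\ge2n$, with equality if $j\in\{n,n+1\}$. Taking expectations over $j=n_{\nu^*}$ gives

$$\frac{n(n+1)}K\,(u(\nu^*)-1)+2D\,(v(\nu^*)-1)\ge2n,$$

with equality for $n=n^*$. Hence $u(\nu^*)=v(\nu^*)=\rho_D$, and $n^*$ attains the maximum that defines $\rho_D$. The equation $2DK\,\mathbb E[1/n_{\nu^*}]=\nu^*-1$ also gives

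$$n^*(n^*-1)\le2DK\le n^*(n^*+1). \tag{3}$$

In particular, $n^*\le2D$, $\nu^*=\sqrt2D+O(1)$, and $\rho_D=1+1/\sqrt2-O(1/D)$. Moreover $\rho_D<1+1/\sqrt2$, because $n(n+1)+2DK>n^2+2K^2\ge2\sqrt2\,nK$.

**The online algorithm.** TRACK runs at speed $\rho_D\,g_t$ in slot $t$.

**Analysis.** The pointwise guarantee is immediate from (2), so the task is to prove (1). Fix $a\le b$ and let $H=[a,b+K]$. For later use we allow arbitrary estimates $\tilde f_z\ge f_z$, and define

$$h_t=\max\{\tilde f_z:\ t-K\le z\le\min(t,b)\}\qquad(t\in H).$$

We divide $H$ into *phases*. A phase starts at $a$ and at every $t>a$ with $h_t>h_{t-1}$. In the latter case $t\le b$ and $\tilde f_t=h_t$. Within a phase, $h$ is non-increasing. Let $\ell_t$ be the value of $h$ in the final slot of the phase of $t$, except that $\ell_t=0$ throughout the last phase. Thus $0\le\ell_t\le h_t$.

Fix a level $p\ge0$. A job $z\in[a,b]$ is *high* if $\tilde f_z>p$. A *$p$-run* is a maximal interval of slots in $H$ on which $h>p$. It is *inner* if it starts after $a$. The first slot of an inner run starts a phase and is a high job. Let $N(p)$ be the number of inner $p$-runs. If a run contains a high job, its *tail* is the window of its last high job.

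**Claim 3.** *Every slot $t$ in the tail of a $p$-run satisfies $\ell_t\le p<h_t$. Consequently,*

$$\sum_{t\in H}(h_t-\ell_t)\ \ge\ D\Big(\ell_a+\int_0^\infty N(p)\,dp\Big).$$

*Proof.* Let $[z,z+K]$ be the tail. No job in $[z+1,z+D]$ is high, since it would belong to the same run. Hence no phase starts in these slots. Either $z=b$ and the tail lies in the last phase, or its phase also contains slot $z+D$, where $h\le p$. This proves the first statement.

Every inner run has a tail. For $p<\ell_a$, so does the run that starts at $a$: it contains the first slot of the second phase, which is a high job. Each tail has $D$ slots, and tails of different $p$-runs are disjoint. Now integrate over $p$. ∎

Next we cut $H$ at random phase boundaries. Give each slot a weight $m_t\ge0$, and each phase the total weight of its slots. Represent all phases but the last by consecutive half-open intervals on the real line, with these weights as lengths. Draw $\theta\in[0,1)$ uniformly, and cut after a phase if its interval meets $\theta+\mathbb Z$.

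The probability of cutting after a phase is at most its weight. If $x>t$ starts a phase, the probability that no cut separates $t$ from $x$ is

$$\pi(t,x)=\big(1-\text{total weight of the phases meeting }[t,x-1]\big)^+ .$$

The cuts divide $H$ into *segments*. Let $X(t)$ be the set of jobs of $[a,b]$ released in the segment of $t$. Call slot $t$ *exposed at level $p$* if $h_t\le p<s^{X(t)}_t$.

**Lemma 4.** *We have*

$$W[a,b]\le\sum_{t\in H}(h_t+Km_t\ell_t)+\int_0^\infty\mathbb E\big[\#\{t\text{ exposed at level }p\}\big]\,dp. \tag{4}$$

*If $t$ is exposed at level $p$, there is an inner $p$-run whose first slot $x>t$ is not separated from $t$ by a cut, and which contains a high job $z$ with $s^{w^{\le z}}_t>p$.*

*Proof.* Schedule the jobs $X$ of each segment optimally, ignoring all other jobs. The total work of these schedules is $W[a,b]$.

If a segment ends with a cut after slot $e$, its schedule can extend $K$ slots beyond $e$. Its speed there is at most $h_e=\ell_e$, since otherwise Lemma 2 gives a job $z\in[e-K,e]$ with $f_z>h_e$. The expected work done outside the jobs' own segments is therefore at most $\sum_tKm_t\ell_t$. Inside a segment, $s^{X(t)}_t$ is at most $h_t$ plus the measure of the levels at which $t$ is exposed. This proves (4).

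For an exposed slot $t$, take the job $z\in X(t)$ from Lemma 2. It is high and $z\ge t-K$. Since $h_t\le p$, we must have $z>t$, and the $p$-run containing $z$ starts in $[t+1,z]$. ∎

Suppose that $\sum_{t<x}\pi(t,x)\le B$ for every phase start $x$. Then the expectation in (4) is at most $BN(p)$, and Claim 3 yields

$$W[a,b]\le\sum_{t\in H}\Big(h_t+Km_t\ell_t+\frac BD(h_t-\ell_t)\Big)-B\ell_a. \tag{5}$$

**Theorem 5.** *TRACK is feasible and pointwise $\rho_D$-competitive.*

*Proof.* Take $\tilde f=f$, so that $h\le g$, and take $m_t=1/n$ for a positive integer $n$. Then $\pi(t,x)\le(1-(x-t)/n)^+$, so (5) holds with $B=(n-1)/2$. Averaging over $n=n_{\nu^*}$ gives

$$W[a,b]\le\sum_{t\in H}\big(u(\nu^*)\ell_t+v(\nu^*)(h_t-\ell_t)\big)=\rho_D\sum_{t\in H}h_t .$$

This implies (1). ∎

### 3.2 A Consistent and Robust Algorithm

**The online algorithm.** Let $1<c\le r$. Let $t_0$ be the first slot with $w_t>w^{\mathrm{pred}}_t$, or $\infty$ if there is none. CAPPED-TRACK uses the speed

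$$s_t=\begin{cases}\min\{r\,g_t,\ c\,s^{\mathrm{pred}}_t\}&\text{if }t<t_0,\\ r\,g_t&\text{otherwise.}\end{cases}$$

**Theorem 6.** *If $(c-1)(r-1)\ge1/2$, then for every $D$, CAPPED-TRACK is feasible, pointwise $c$-consistent and pointwise $r$-robust.*

*Proof.* The two guarantees follow from the definition and (2). To prove (1), let $\beta=c-1$ and $\gamma=r-1$, so that $\beta\le\gamma$ and $\beta\gamma\ge1/2$. Let $Z$ be the set of slots $t\in H$ with $s_t<rg_t$. These slots precede $t_0$ and satisfy $s_t=cs^{\mathrm{pred}}_t$ and $g_t\le s^{\mathrm{pred}}_t$.

Apply Lemma 4 with $\tilde f=f$ and

$$m_t=\beta/D\quad(t\in Z),\qquad m_t=\gamma/D\quad(t\notin Z).$$

Call an inner run *late* if it contains a high job $z\ge t_0$, and *early* otherwise. Assign each exposed slot $t$ to a run given by Lemma 4. There are three cases.

1. *The run is late.* All weights are at least $\beta/D$. The expected number of slots assigned to this run is thus at most $\sum_{i\ge1}(1-i\beta/D)^+\le D/(2\beta)\le\gamma D$.
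2. *The run is early and $t\notin Z$.* Count the slots outside $Z$ backwards from the start $x$ of the run. The $i$-th has $\pi(t,x)\le(1-i\gamma/D)^+$. The expected number of such slots assigned to this run is at most $D/(2\gamma)\le\beta D$.
3. *The run is early and $t\in Z$.* The job $z$ in Lemma 4 precedes $t_0$, so $h_t\le p<s^{w^{\le z}}_t\le s^{\mathrm{pred}}_t$. Over all levels, slot $t$ contributes at most $s^{\mathrm{pred}}_t-h_t$ in this way.

Put $\lambda_t=\beta$ for $t<t_0$ and $\lambda_t=\gamma$ otherwise. The sum of $\lambda_t$ over the tail of a run is at least $\beta D$, and it equals $\gamma D$ if the run is late. By Claim 3, the first two cases contribute at most $\sum_t\lambda_t(h_t-\ell_t)$ to the integral in (4). Hence

$$W[a,b]\le\sum_{t\in H}\big(h_t+Km_t\ell_t+\lambda_t(h_t-\ell_t)\big)+\sum_{t\in Z}(s^{\mathrm{pred}}_t-h_t).$$

A slot $t\in Z$ contributes at most $\beta h_t+s_t^{\mathrm{pred}}\le cs^{\mathrm{pred}}_t=s_t$. Any other slot contributes at most $(1+\gamma)h_t\le s_t$. ∎

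### 3.3 Boosting

For large $\alpha$, it is cheap to run faster for a short time after $g$ increases. These short boosts allow a lower speed during the rest of the time.

**The online algorithm.** Choose $\nu$ with $D+2\le\nu\le2D$, and write $u=u(\nu)$ and $v=v(\nu)$. Then

$$1/4\le u-1<1,\qquad v-1>1/2. \tag{6}$$

Round each positive $f_z$ up to an integer power $\tilde f_z$ of $2^{1/\alpha}$, keeping zeros, and let $\tilde g_t=\max_{t-K\le z\le t}\tilde f_z$. Slot $t$ is a *rise* if $\tilde g_t>\tilde g_{t-1}$. Let $\sigma_t\ge0$ be the distance from $t$ back to the latest rise. BOOST idles until the first rise, and then uses the speed

$$s_t=\tilde g_t\cdot\max\{v,\ 1+(u-1)\tau(\sigma_t)\},\qquad\text{where }\ \tau(j)=1-\frac{\min\{j,2D\}}{4D}.$$

**Analysis.** Use the rounded estimates in Section 3.1, and let $j_t$ be the distance from $t$ back to the start of its phase in $H$. Since cuts occur only at the ends of phases, a long phase needs less weight than it was given in Theorem 5. The following claim is proved in Appendix A.

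**Claim 7.** *If $n\le2D$ and $m_t=\tau(j_t)/n$, then $\sum_{t<x}\pi(t,x)\le(n-1)/2$ for every phase start $x$.*

**Lemma 8.** *BOOST is feasible and uses energy at most $2(v^\alpha+42u^\alpha/M)\,\mathrm{OPT}$.*

*Proof.* Apply (5) with Claim 7 and average over $n=n_\nu$. This gives

$$W[a,b]\le\sum_{t\in H}\Big(\big(1+(u-1)\tau(j_t)\big)\ell_t+v(h_t-\ell_t)\Big)-\frac{\nu-1}2\,\ell_a .$$

We have $j_t=\sigma_t$ except possibly in the first and last phases, and $\ell_t=0$ in the last. Replacing $j_t$ by $\sigma_t$ therefore decreases the sum by at most

$$(u-1)\,\ell_a\sum_{j\ge0}\big(\tau(j)-\tfrac12\big)\le\frac{2D+1}4\,\ell_a\le\frac{\nu-1}2\,\ell_a .$$

After the replacement, the term of slot $t$ is at most $s_t$, since $h_t\le\tilde g_t$. This proves (1).

For the energy, (6) shows that $s_t=v\tilde g_t$ when $\sigma_t\ge2D$. For $j<2D$, it gives

$$\big(1+(u-1)\tau(j)\big)^\alpha\le u^\alpha e^{-\alpha j/(20D)}.$$

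These bounds sum to at most $u^\alpha(1+20D/\alpha)\le21u^\alpha D/M$. Since $\tilde g$ is non-increasing between rises,

$$\sum_ts_t^\alpha\le v^\alpha\sum_t\tilde g_t^\alpha+\frac{21u^\alpha D}M\sum_{x\text{ rise}}\tilde g_x^\alpha .$$

A rise to the value $q$ starts $D$ slots with $\tilde g\ge q$, and different rises to $q$ give disjoint sets of slots. Summing over the integer powers $q$ of $2^{1/\alpha}$, we get

$$D\sum_{x\text{ rise}}\tilde g_x^\alpha\le\sum_qq^\alpha\,\#\{t:\tilde g_t\ge q\}=2\sum_t\tilde g_t^\alpha .$$

Finally, $\sum_t\tilde g_t^\alpha\le2\,\mathrm{OPT}$ by (2). ∎

**Theorem 9.** *There is a deterministic online algorithm with energy at most $O(\rho_D^\alpha/\sqrt M)\,\mathrm{OPT}$, where the hidden constant is absolute.*

*Proof.* If $M$ is below a sufficiently large absolute constant, use TRACK. Otherwise let

$$\delta=\frac{\rho_D\ln M}{2\alpha}\le\frac{\ln M}M,\qquad\nu=\nu^*-2D\delta .$$

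Since $\nu^*=\sqrt2D+O(1)$, we have $D+2\le\nu\le2D$, and we use BOOST. Here $v=\rho_D-\delta$, so $v^\alpha\le\rho_D^\alpha/\sqrt M$.

The slope of $u(\cdot)$ on $[j,j+1]$ is $-K/(j(j+1))$. Therefore

$$u\le\rho_D+\delta\,\frac{2DK}{\lfloor\nu\rfloor(\lfloor\nu\rfloor+1)}=\rho_D+\delta\big(1+O(\delta+1/D)\big).$$

Both $\delta\ln M$ and $(\ln M)/D$ are bounded, so $u^\alpha=O(\rho_D^\alpha\sqrt M)$. Now apply Lemma 8. ∎

### 3.4 Summary

Combining Theorems 5, 6 and 9 with the lower bounds of Appendix B gives our main result.

**Theorem 10.** *The following hold for deterministic and for randomized algorithms.*

1. *For every $D\ge2$, the optimal pointwise ratio and the optimal ratio for peak speed both equal $\rho_D$.*
2. *For every $D\ge2$ and $\alpha>1$, the optimal ratio for energy is $\Theta(\rho_D^\alpha/\sqrt{\min\{\alpha,D\}})$, with absolute constants.*
3. *For $1<c\le r$, pointwise $c$-consistency and $r$-robustness are achievable for all $D$ if and only if $(c-1)(r-1)\ge1/2$. The same condition characterizes these guarantees for peak speed. It also characterizes energy consistency $c^{\alpha+o(\alpha)}$ and robustness $r^{\alpha+o(\alpha)}$ for every fixed $D$ as $\alpha\to\infty$.*

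We do not determine the exact energy ratio for a fixed $\alpha$, nor the exact trade-off for a single fixed $D$.

### 3.5 Other Extensions

**Smoothness.** Split the input as in [1]. Run CAPPED-TRACK on $\min\{w,w^{\mathrm{pred}}\}$, where $t_0=\infty$, and run TRACK on the excess $(w-w^{\mathrm{pred}})^+$. By Lemma 1(b), the sum of the two schedules is pointwise $(r+\rho_D)$-robust.

Let $\mathrm{err}=\|w-w^{\mathrm{pred}}\|_\alpha^\alpha$. Each of $(w-w^{\mathrm{pred}})^+$ and $(w^{\mathrm{pred}}-w)^+$ can be scheduled with energy at most $\mathrm{err}$, by running every job in its own slot. Minkowski's inequality gives $\|s^{\mathrm{pred}}\|_\alpha\le\mathrm{OPT}^{1/\alpha}+\mathrm{err}^{1/\alpha}$, and then shows that the energy is at most

$$\big(c\,\mathrm{OPT}^{1/\alpha}+(c+\rho_D)\,\mathrm{err}^{1/\alpha}\big)^\alpha .$$

**Convolutions do not suffice.** AVR convolves $w$ with a uniform kernel. Consider any kernel $\kappa_0,\dots,\kappa_K\ge0$ of sum 1. Let $w_t=1$ for $0\le t\le2D$, except that $w_D=D$. Speed 1 satisfies (1), but the convolution has speed $1+K\kappa_j$ in slot $D+j$. Its ratio for peak speed is thus at least $2-1/D$. This exceeds $\rho_D$, because $n(n+1)+2DK-2nD=(n-D)^2+D(D-2)+n>0$.

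**Real release times.** If all windows have length 1 and release times are arbitrary, the optimal energy ratio is $\Theta((1+1/\sqrt2)^\alpha/\sqrt\alpha)$. The lower bound follows by letting $D\to\infty$.

For the upper bound, take $D=\lceil\alpha\rceil+1$ and slots of length $\mu=1/(D+1)$. Give each job the first $D$ full slots of its window. The shrinking lemma [1, Appendix E] states that removing a fraction $\mu<1/2$ from both ends of every window multiplies $\mathrm{OPT}$ by at most $(1-2\mu)^{1-\alpha}$. Here this factor is at most $e^2$, so Theorem 9 applies.

## A Omitted Proofs

*Proof of Lemma 1.* (a) Averaging a schedule over each slot preserves feasibility. Strict convexity then shows that the optimal profile is unique and constant on slots. If a job were run in a slot faster than another slot of its window, moving a little work would reduce the energy. In particular, the jobs run in slots of maximal speed have their windows among these slots, so no schedule has a lower peak.

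(b) Suppose that $s^w_t>p\ge s^{w'}_t$. Let $U=\{s^w>p\}$ and $U'=\{s^{w'}>p\}$. Let $J$ be the set of jobs whose windows lie in $U$ but not in $U'$.

By (a), the optimal schedule for $w$ runs only jobs of $J$ in $U\setminus U'$, so $w(J)>p|U\setminus U'|$. Again by (a), the optimal schedule for $w'$ runs the jobs of $J$ only in $U\setminus U'$, so $w'(J)\le p|U\setminus U'|$. This contradicts $w\le w'$. ∎

*Proof of Claim 7.* Number the phases before $x$ from right to left. Let the $i$-th have $k_i$ slots and weight $J_i/n$, and put $\eta_i=k_i-J_i$. The definition of $\tau$ gives

$$\eta_i\le J_i,\qquad\eta_i\le\frac{k_i(k_i-1)}{8D}\le\frac{k_i(k_i-1)}{4n}.$$

Set $y_0=n$ and $y_i=y_{i-1}-J_i$. Then $\pi(t,x)=y_i^+/n$ on the $i$-th phase.

If $y_i>0$, then $\eta_i\le J_i<n$. Using $\int_y^{y+1}\lfloor\xi\rfloor\,d\xi=y$, we obtain

$$\int_{y_i}^{y_{i-1}}\lfloor\xi\rfloor\,d\xi=\int_{y_i}^{y_i+k_i}\lfloor\xi\rfloor\,d\xi-\int_{y_{i-1}}^{y_{i-1}+\eta_i}\lfloor\xi\rfloor\,d\xi\ \ge\ k_iy_i+\frac{k_i(k_i-1)}2-2n\eta_i\ \ge\ k_iy_i .$$

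Summing over these $i$ gives $\sum_{t<x}\pi(t,x)\le\frac1n\int_0^n\lfloor\xi\rfloor\,d\xi=(n-1)/2$. ∎

## B Impossibility Results

All lower bounds use one family of instances, in which a growing stream of work ends in a burst. It is convenient to index the jobs by $t\le0$. For an integer $n\ge1$, define

$$w_0=D,\qquad w_{-n}=\dots=w_{-1}=1,\qquad w_{t-n}=\frac{w_{t-n+1}+\dots+w_t}{n+K}\quad(t\le-1).$$

For $t\le-1$ let $\varphi_t=w_{t-n}$, and put

$$A=\frac{n(n+1)}{2K},\qquad\Lambda=\frac{(n+K)^2}K .$$

**Lemma 11.** *The sequence $\varphi$ is non-decreasing, is at most 1, and sums to $A$. The total work is $A+n+D$. For $t\le-1$, the prefix $w^{\le t}$ has a schedule with peak $\varphi_t$ and energy at most $\Lambda\varphi_t^\alpha$. The whole instance has a schedule with peak 1 and energy at most $\Lambda$.*

*Proof.* We have $w_{-n-1}<1$ and $(n+K)(w_{t-n}-w_{t-n-1})=w_t-w_{t-n}$ for $t\le-1$. By backward induction, $w$ is non-decreasing. Thus $w_{t-n}\le\frac n{n+K}w_t$, and

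$$\sum_{i\le t}w_i\le\frac{n(n+K)}K\,w_t\qquad(t\le-1). \tag{7}$$

In particular $S=\sum_t\varphi_t$ is finite. Summing the recurrence gives $(n+K)S=\sum_{j=0}^{n-1}(S+n-j)$, so $S=A$.

For the prefix $w^{\le t}$, run each job $i\le t-n$ in its own slot. Run the last $n$ jobs in order, at speed $\varphi_t$, in the $n+K$ slots $[t-n+1,t+K]$. The recurrence says that they fit exactly. Each of them takes at least one time unit. Counting from the left shows that none starts too early, and counting from the right shows that none ends too late. By (7), the energy is at most $(n(n+K)/K+n+K)\varphi_t^\alpha=\Lambda\varphi_t^\alpha$.

For the whole instance, run each job $i<0$ in its own slot and job 0 at speed 1. By (7), the energy is at most $n(n+K)/K+D\le\Lambda$. ∎

To obtain a finite instance, keep only the jobs $t\ge-T$, shift time, and scale the rational workloads to integers. Dropping jobs does not increase any optimum, and the lost work tends to 0 as $T\to\infty$. We suppress the shift and the scaling below.

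**Lemma 12.** *Consider a possibly randomized algorithm and any $n\ge1$. If it is $c$-consistent and $r$-robust, pointwise or for peak speed, then*

$$A+n+D\le rA+cD. \tag{8}$$

*If it is $c^\alpha$-consistent and $r^\alpha$-robust for energy, then*

$$A+n+D\le(\Lambda/D)^{1/\alpha}\big(rM^{1/\alpha}(A+D/\alpha)+cD\big). \tag{9}$$

*Proof.* Use the finite instance as the prediction, and let $y_t$ be the expected work done on it in slot $t$. As $T\to\infty$, $\sum_ty_t$ tends to $A+n+D$. Through slot $t\le-1$, the algorithm cannot distinguish this instance from its prefix $w^{\le t}$ padded with zeros.

In the first case, Lemma 11 gives $y_t\le r\varphi_t$ for $t\le-1$, and $y_t\le c$ in the last $D$ slots. This proves (8).

In the second case, Lemma 11 and Jensen's inequality give

$$\sum_{i\le t}y_i^\alpha\le r^\alpha\Lambda\varphi_t^\alpha\quad(t\le-1),\qquad\sum_{i=0}^Ky_i^\alpha\le c^\alpha\Lambda .$$

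By Hölder's inequality, the last $D$ slots receive at most $cD(\Lambda/D)^{1/\alpha}$ work. Divide the earlier slots into blocks of length $k=\lceil D/\alpha\rceil\ge D/M$, ending at $-1,-1-k,\dots$ The block ending at $t$ receives at most

$$rk\varphi_t(\Lambda/k)^{1/\alpha}\le rk\varphi_t(\Lambda M/D)^{1/\alpha}$$

work. Since $\varphi$ is non-decreasing and at most 1, we have $\sum_{j\ge0}k\varphi_{-1-jk}\le A+k-1\le A+D/\alpha$. This proves (9). ∎

*Proof of the lower bounds in Theorem 10.*

**Part 1.** Without predictions, (8) holds with $c=r$. Hence

$$r\ge1+\frac n{A+D}=1+\frac{2nK}{n(n+1)+2DK}$$

for every $n$, that is, $r\ge\rho_D$.

**Part 2.** Apply (9) with $c=r$ and $n=n^*$, so that $A+n+D=\rho_D(A+D)$. By (3) and $n^*\le2D\le4K$, we have $D\le A\le D+4$ and $\Lambda\le15D$. Thus $\omega=A/(A+D)\le1/2+1/D$, and

$$\rho_D\le r\cdot15^{1/\alpha}(1+1/\alpha)\big(\omega M^{1/\alpha}+1-\omega\big).$$

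Hoeffding's lemma states that $\omega e^y+1-\omega\le\exp(\omega y+y^2/8)$. With $y=(\ln M)/\alpha$ it gives

$$\big(\omega M^{1/\alpha}+1-\omega\big)^\alpha\le\sqrt M\exp\Big(\frac{\ln M}D+\frac{\ln^2M}{8\alpha}\Big)\le\sqrt M\exp\Big(\frac1e+\frac1{2e^2}\Big).$$

The energy ratio therefore satisfies $r^\alpha\ge\rho_D^\alpha/(64\sqrt M)$.

**Part 3.** For fixed $n$ and $D$, inequality (9) becomes (8) as $\alpha\to\infty$. So (8) holds for all three objectives, and it reads

$$n\le(r-1)\frac{n(n+1)}{2K}+(c-1)D .$$

Take $n=\lceil D/(r-1)\rceil$, divide by $D$, and let $D\to\infty$. We obtain $\frac1{r-1}\le\frac1{2(r-1)}+c-1$, which is $(c-1)(r-1)\ge1/2$. ∎
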